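\documentclass[12pt]{article}

\usepackage{amsmath,amsthm,amsfonts}
\usepackage{booktabs}

\newcommand{\prob}{\mathbb{P}}
\newcommand{\mean}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\poisdist}{\textsf{Pois}}
\newcommand{\berndist}{\textsf{Bern}}
\newcommand{\unifdist}{\textsf{Unif}}
\newcommand{\normaldist}{\textsf{N}}
\newcommand{\tdist}{\mathsf{t}}
\newcommand{\gpas}{\textsf{GPAS}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\begin{document}

\title{Estimators whose error distribution is known:\\
existence and optimal running time in general models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a stream of independent draws from an unknown member of an arbitrary
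family of distributions, and a real parameter $\theta$ of that family. For
Bernoulli and Poisson means, Huber built estimates whose relative error has the
same distribution whatever the mean. This work determines when an estimate with
a known error distribution exists in general. It exists exactly when $\theta$
has $(\epsilon,\delta)$-approximations and a summability condition holds; the
latter is automatic for bounded $\theta$. The cost is also determined for
bounded parameters whose minimax risk from $n$ draws decays at a regular rate
slower than $n^{-1/2}$. The chance of needing more than $n$ draws can be made to
decay at the rate of the minimax risk, and no faster, whichever error
distribution is chosen. No assumptions on the family are needed. As an
application, any randomized approximation scheme for a counting problem can be
converted into one whose relative error distribution is known exactly.
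\end{abstract}

\section{Introduction}

Let $\cP$ be any family of probability distributions on a measurable space, and
let $\theta=\theta(P)$ be a real number attached to each $P\in\cP$. The data are
independent identically distributed (iid) draws $X_1,X_2,\ldots$ from an unknown
$P\in\cP$. An independent $U\sim\unifdist([0,1])$ supplies any further
randomness. When $\cP$ is the Poisson family, Huber~\cite{gpas} gave an estimate
$\hat\mu$ of the mean $\mu$ for which the distribution of $\hat\mu/\mu$ is free
of $\mu$. The aim here is to find out which pairs $(\cP,\theta)$ allow an
estimate of this kind, and how many draws it needs.

\begin{definition}
An \emph{estimator} consists of a stopping time $T$ for the filtration
$\cF_n=\sigma(U,X_1,\ldots,X_n)$ and a real $\cF_T$-measurable output
$\hat\theta$. Neither may depend on $P$, and $T$ must be finite with probability
1 for each $P\in\cP$. Call $T$ the \emph{running time}.
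\end{definition}

Only draws are counted, and exact real arithmetic is free. Separate runs of an
estimator always use fresh draws and fresh randomness.

\begin{definition}\label{DEF:error}
An estimator has \emph{known error distribution} $F$ if $\hat\theta-\theta\sim F$
for all $P\in\cP$. It has \emph{summable error} if
\[
\sum_{k\in\mathbb{Z}}\ \sup_{P\in\cP}\prob(k\le\hat\theta-\theta<k+1)<\infty .
\]
The parameter $\theta$ is \emph{approximable} if for all $\epsilon,\delta>0$ some
estimator satisfies $\prob(|\hat\theta-\theta|>\epsilon)\le\delta$ for all
$P\in\cP$.
\end{definition}

For a positive quantity $\mu$, take $\theta=\ln\mu$. A known error distribution
for $\theta$ is then a known relative error distribution for $\mu$. The first
result settles the question of existence.

\begin{theorem}\label{THM:exist}
An estimator with a known error distribution exists if and only if $\theta$ is
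approximable and some estimator has summable error.
\end{theorem}

Summability is a mild requirement. If $\theta$ is bounded, the constant output 0
meets it. If some estimator has $\sup_P\mean|\hat\theta-\theta|<\infty$, the
median of three runs meets it, because the tails of its error are $O(k^{-2})$.
Example~\ref{EX:relvar} gives a familiar class for which it fails.

Say that $\xi$ has Student's distribution with $\nu$ degrees of freedom (write
$\xi\sim\tdist_\nu$) if its density is proportional to
$(1+x^2/\nu)^{-(\nu+1)/2}$, and write $\sigma\tdist_\nu$ for the distribution of
$\sigma\xi$. The simplest way to imitate this error distribution is to estimate
$\theta$ to within some $\epsilon\ll\sigma$ and add noise. The result is off by
$O(\epsilon/\sigma)$ in total variation. The second result moves that
discrepancy out of the distribution and into the running time.

\begin{theorem}\label{THM:upper}
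Let $\nu\ge1$ and $\sigma>0$. Suppose that for each $\epsilon\in(0,\sigma]$ there
is an estimator $\mathcal{A}_\epsilon$ that, for all $P\in\cP$, has
$\mean|\hat\theta-\theta|\le\epsilon$ and expected running time at most
$N_P(\epsilon)\in(0,\infty)$. Suppose also that $\epsilon^2N_P(\epsilon)$ is
nonincreasing in $\epsilon$. Then there is an estimator with known error
distribution $\sigma\tdist_\nu$ whose running time satisfies
\[
\prob(T>N_P(\epsilon))\le C_\nu\,\epsilon/\sigma
\qquad\text{for all }P\in\cP\text{ and }\epsilon\in(0,\sigma].
\]
The constant $C_\nu$ depends only on $\nu$, and the estimator does not need to
know $N_P$.
\end{theorem}

The third result shows that for problems harder than parametric ones, this tail
cannot be improved. Let
\[
R_n=\inf_{\hat\theta}\sup_{P\in\cP}\mean|\hat\theta-\theta|
\]
be the minimax risk over estimators that use at most $n$ draws.

\begin{definition}
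A \emph{slow rate} is a continuous function $r$ on $[1,\infty)$ that decreases
strictly from $r(1)=1$ to 0, such that $t^br(t)$ is nondecreasing for some
$b\in(0,1/2)$. The \emph{tail constant} of an estimator at this rate is
\[
\kappa=\limsup_{t\to\infty}\ \sup_{P\in\cP}\frac{\prob(T>t)}{r(t)} .
\]
\end{definition}

The powers $t^{-a}$ with $0<a<1/2$ are slow rates, and so (up to constant
factors) are the negative powers of $\ln(1+t)$.

\begin{theorem}\label{THM:minimax}
Let $\theta$ take values in $[0,1]$, and let $r$ be a slow rate.
\begin{enumerate}
\item[(a)] If $B\ge1$ and $R_n\le Br(n)$ for all $n$, then for all $\nu\ge1$ and
$\sigma\in(0,1]$ there is an estimator with known error distribution
$\sigma\tdist_\nu$ and $\kappa\le4C_\nu B/\sigma$.
\item[(b)] Every estimator with a known error distribution $F$ has
\[
\kappa\ge\frac{1-2b}{56L}\,\limsup_{n\to\infty}\frac{R_n}{r(n)},
\]
where $L\in(0,\infty)$ depends only on $F$. For $F=\sigma\tdist_\nu$ with
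$\nu\ge1$, one can take $L=4\sigma$.
\end{enumerate}
\end{theorem}

So $R_n=O(r(n))$ if and only if some estimator with a known error distribution
has $\sup_P\prob(T>t)=O(r(t))$. When $R_n$ has order $r(n)$, the best tail for
Student errors of scale $\sigma$ has order $r(t)/\sigma$. Every known minimax
rate of this type therefore gives the optimal cost of exactness for its problem.

The restriction to slow rates is needed. At the rate $n^{-1/2}$,
Theorem~\ref{THM:upper} still gives the tail $t^{-1/2}$. This is optimal for a
mean under a variance bound (Example~\ref{EX:moment}), yet a Poisson mean can be
handled in finite expected time. The constants below have not been optimized.

\subsection{Earlier estimates and factories with exact output}

The classical example of a known error distribution is Stein's two-stage
estimate of a normal mean with unknown variance~\cite{stein}. Its error is
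$\sigma\tdist_\nu$ for a scale $\sigma$ that the user picks.
Theorem~\ref{THM:upper} reaches the same conclusion with no model assumptions.

For discrete data, Huber embedded the draws in a Poisson point process, first
for Bernoulli variables~\cite{gbas} and then for Poisson variables~\cite{gpas}.
The second method, the Gamma Poisson Approximation Scheme (\gpas{}), serves as a
subroutine below.

\begin{fact}[\cite{gpas}]\label{FCT:gpas}
Given an integer $k\ge2$ and iid $\poisdist(\mu)$ draws with $\mu>0$, \gpas{}
halts with probability 1. Its output $\hat\mu$ is such that $\mu/\hat\mu$ has the
gamma distribution with shape $k$ and rate $k-1$.
\end{fact}

These constructions depend on the scaling of the normal and gamma families. A
different line of work concerns \emph{Bernoulli factories}, which turn flips of
a $\berndist(p)$ coin into one flip of a $\berndist(f(p))$ coin. Keane and
O'Brien~\cite{keane} found the functions $f$ for which this can be done, and
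Nacu and Peres~\cite{nacu} tied exponential tails of the running time to
analyticity. See~\cite{paesleme} for several input coins and~\cite{jacob} for
real-valued inputs. Only the linear factory is needed here.

\begin{fact}[Theorem 1 of~\cite{linear}, with $\epsilon=1/2$]\label{FCT:linear}
Let $C>1$. There is an algorithm that, given iid $\berndist(w)$ flips with $w$
unknown and $Cw\le1/2$, outputs a $\berndist(Cw)$ variable using at most $19C$
flips on average.
\end{fact}

The closest precedent for Theorem~\ref{THM:minimax} is due to Holtz, Nazarov and
Peres~\cite{holtz}. For noninteger $\alpha>0$, they showed that
$f:[0,1]\to(0,1)$ is in $C^\alpha$ exactly when it has a factory with
$\prob(T>n)=O(\max\{\sqrt{p(1-p)/n},1/n\}^\alpha)$. For $\alpha<1$ this is also
the rate at which $f(p)$ can be estimated by substitution. Their converse uses
inequalities for polynomials in $p$. Lemma~\ref{LEM:average} takes the place of
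those inequalities in a general model.

Removing bias with a randomly chosen term of a telescoping series is an old
device~\cite{rychlik,mcleish,rhee}, and approximation sequences have been used
to build coins in~\cite{latuszynski,koskela}. Lemma~\ref{LEM:coin} combines this
device with Fact~\ref{FCT:linear}. Li and Liu~\cite{liliu} use proposal and
rejection to reproduce one experiment exactly from sequential observations of
another. That singular problems have no unbiased estimators with finite variance
was shown by Liu and Brown~\cite{liubrown}. To my knowledge, neither the
criterion of Theorem~\ref{THM:exist} nor the link with minimax risk has appeared
before.

The rest of the paper has two parts. Section~\ref{SEC:method} builds the
estimator and proves the three theorems. Section~\ref{SEC:applications} applies
them to approximate counting, to nonparametric problems, and to estimates that
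have a limit distribution.

\section{The method}\label{SEC:method}

The estimator proposes a noisy estimate of $\theta$ and then accepts or rejects
it. The correct chance of acceptance depends on $P$, so it can only be
approximated. The first task is to flip a coin with that exact chance anyway.

Write $\|V\|_a=(\mean|V|^a)^{1/a}$. To \emph{clip} a number to an interval is to
replace it by the nearest point of the interval. Running times may have infinite
mean, so they are measured by
\[
\cost_t(T)=\mean[\min(1,T/t)] .
\]
This quantity is subadditive, and $\prob(T>t)\le\cost_t(T)\le\mean[T]/t$.
Subadditivity and Wald's identity give the following.

\begin{fact}\label{FCT:wald}
Suppose $G$ independent runs are made of a subroutine with running time $\tau$,
and the decision to make each run is independent of that run. Then the total
running time $T$ has $\cost_t(T)\le\mean[G]\cost_t(\tau)$.
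\end{fact}

\subsection{A coin whose mean can only be approximated}

Fix $\gamma\in(0,1/2)$ and put $h_j=3\gamma2^{-j-8}$ for $j\ge0$. Let
$p=p(P)\in[\gamma,1-\gamma]$. Suppose that $V_0,V_1,\ldots$ are estimators with
values in $[\gamma,1-\gamma]$ and running times $T_0,T_1,\ldots$, such that
\begin{equation}\label{EQN:V}
\|V_j-p\|_3\le h_j/2\qquad\text{for all $j$ and all $P$.}
\end{equation}
With $D_j=V_{j+1}-V_j$, it follows that $\|D_j\|_3\le h_j$ and
$p=\mean[V_0]+\sum_j\mean[D_j]$.

Each $D_j$ is now split by sign and by size. Let $I_{j0}=(0,h_j]$, and let
$I_{j\ell}=(2^{\ell-1}h_j,2^\ell h_j]$ for $\ell\ge1$. For $s\in\{-1,1\}$, set
\[
w_{j\ell s}=\mean\left[\frac{sD_j}{2^\ell h_j}\,\ind(sD_j\in I_{j\ell})\right].
\]
The variable in brackets lies in $[0,1]$, so one run each of $V_j$ and $V_{j+1}$
yields a $\berndist(w_{j\ell s})$ flip.

Markov's inequality for $|D_j|^3$ gives $w_{j\ell s}\le8^{1-\ell}$, which is
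trivial when $\ell=0$. Hence $8^\ell w_{j\ell s}/16\le1/2$. A coin with mean
$8^\ell w_{j\ell s}/16$ can be made by thinning when $\ell\le1$, and by
Fact~\ref{FCT:linear} when $\ell\ge2$. Either way it takes at most
$2\cdot8^\ell$ flips on average.

\begin{center}
\begin{tabular}{rl}
\toprule
\multicolumn{2}{l}{\textsc{Exact\_Coin}}\\
\multicolumn{2}{l}{\emph{Input:} $\gamma$, $V_0,V_1,\ldots$\quad
 \emph{Output:} a $\berndist(p)$ variable}\\
\midrule
1) & With probability $1-2\gamma$\\
2) & \hspace*{1em} Run $V_0$ and return $\berndist((V_0-\gamma)/(1-2\gamma))$\\
3) & Choose $j\ge0$ with probability $2^{-j-1}$\\
4) & Choose $\ell\ge0$ with probability $3\cdot4^{-\ell-1}$\\
5) & Choose $s$ uniformly from $\{-1,1\}$\\
6) & $A\leftarrow\berndist(8^\ell w_{j\ell s}/16)$\\
7) & If $A=1$ return $\ind(s=1)$, else return $\berndist(1/2)$\\
\bottomrule
\end{tabular}
\end{center}

\begin{lemma}\label{LEM:coin}
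\textsc{Exact\_Coin} halts with probability 1, and its output is $\berndist(p)$.
If $t,x>0$ and $\cost_t(T_j)\le x^24^j$ for all $j$, then its running time has
$\cost_t(T)\le100x$.
\end{lemma}

\begin{proof}
Only finitely many runs of the $V_j$ are made, so the algorithm halts. Line 6 is
reached with a given triple $(j,\ell,s)$ with probability
$(3\gamma/8)2^{-j}4^{-\ell}$. The output then has mean
$1/2+s8^\ell w_{j\ell s}/32$. So the overall mean is
\[
(\mean[V_0]-\gamma)+\gamma+\sum_{j,\ell,s}s\,2^\ell h_jw_{j\ell s}
=\mean[V_0]+\sum_j\mean[D_j]=p .
\]
The sums converge absolutely because $\mean|D_j|\le h_j$.

A $\berndist(w_{j\ell s})$ flip has $\cost_t$ at most $5x^24^j$. Put
$z=\sqrt{10}\,x$. By Fact~\ref{FCT:wald}, line 6 has $\cost_t$ at most
$\min(1,8^\ell z^24^j)$, which is at most $8^{3\ell/5}\min(1,(z2^j)^{6/5})$.
Line 2 contributes at most $\min(1,x^2)\le x$. Therefore
\[
\cost_t(T)\le x+\frac38\Big(\sum_{\ell\ge0}2^{-\ell/5}\Big)\,
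z\sum_{j\ge0}\min\big((z2^j)^{-1},(z2^j)^{1/5}\big).
\]
The first sum is less than 8. In the second, the terms with $z2^j\ge1$ add to at
most 2 and the others to less than 8. This gives
$\cost_t(T)\le x+30z\le100x$.
\end{proof}

\subsection{Correcting the error distribution}

Let $f$ and $g$ be probability densities with Lipschitz logarithms, so that both
are positive and bounded. Let $Z$ be any estimator, called the \emph{pilot}. A
\emph{proposal} is the output of the pilot plus independent noise with density
$g$. Its density, and the ratio of that density to the one wanted, are
\[
q(y)=\mean[g(y-Z)],\qquad\lambda(y)=\frac{q(y)}{f(y-\theta)} .
\]
Both depend on $P$. Given a function $\Phi$ with values in $(0,1)$, the
algorithm is as follows.

\begin{center}
\begin{tabular}{rl}
\toprule
\multicolumn{2}{l}{\textsc{Known\_Error\_Scheme}}\\
\multicolumn{2}{l}{\emph{Input:} $Z$, $f$, $g$, $\Phi$\quad
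 \emph{Output:} $\hat\theta$}\\
\midrule
1) & Repeat\\
2) & \hspace*{1em} Run $Z$, draw $\xi$ from $g$, and set $Y\leftarrow Z+\xi$\\
3) & \hspace*{1em} $A\leftarrow\berndist(\Phi(\lambda(Y)))$, using
 \textsc{Exact\_Coin}\\
4) & Until $A=1$\\
5) & $\hat\theta\leftarrow Y$\\
\bottomrule
\end{tabular}
\end{center}

The output has density proportional to $q(y)\Phi(\lambda(y))$. In particular, if
$\Phi(\lambda)=c/\lambda$, then each round succeeds with probability $c$ and the
error has density exactly $f$. It remains to supply the estimators $V_j$ for
line 3.

\begin{lemma}\label{LEM:ratio}
Suppose that $\theta$ is approximable, and that
$\lambda(y)\in[\lambda_-,\lambda_+]$ for all $y$ and $P$, where
$0<\lambda_-\le\lambda_+<\infty$ are known. If
$\Phi:[\lambda_-,\lambda_+]\to(0,1)$ is Lipschitz, then line 3 can be carried
out.
\end{lemma}

\begin{proof}
Fix $y$. Make a $\poisdist(1)$ number of runs of the pilot, and keep each with
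probability $g(y-Z)/\sup g$. The number kept is Poisson with mean
$q(y)/\sup g>0$. Feed such counts to \gpas{}. By Fact~\ref{FCT:gpas} with $k$
large, $\ln q(y)$ is approximable, however small $q(y)$ may be. Since $\ln f$ is
Lipschitz, $\ln f(y-\theta)$ is approximable as well.

So for any $\epsilon,\delta>0$ there is an estimate $\hat\lambda$ with
$\prob(|\ln\hat\lambda-\ln\lambda(y)|>\epsilon)\le\delta$, and it depends
measurably on $y$. Clip it to $[\lambda_-,\lambda_+]$ and set
$V=\Phi(\hat\lambda)$. The range of $\Phi$ lies in some $[\gamma,1-\gamma]$, and
\[
\|V-\Phi(\lambda(y))\|_3\le\operatorname{Lip}(\Phi)\lambda_+\epsilon+\delta^{1/3}.
\]
Taking $\epsilon$ and $\delta$ small enough for each $j$ gives~\eqref{EQN:V}.
\end{proof}

To prove Theorem~\ref{THM:exist}, $f$ must be chosen so that adding the error of
the pilot changes it by only a bounded factor. Below,
$Q(u)=\inf\{x:F(x)\ge u\}$ is the quantile function of $F$.

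\begin{proof}[Proof of Theorem~\ref{THM:exist}]
Suppose an estimator has known error distribution $F$. Then the sum in
Definition~\ref{DEF:error} equals 1. Choose $u\in(0,1)$ where $Q$ is continuous,
take the sample $u$-quantile of $n$ runs, and subtract $Q(u)$. The error of this
estimate has a distribution free of $P$, and it tends to 0 in probability as
$n\to\infty$. So $\theta$ is approximable.

For the converse, let the pilot $Z$ have summable error $W=Z-\theta$. Set
$a_k=\sup_P\prob(k\le W<k+1)$ and $\bar a=\sum_ka_k$. Let $K_1,K_2,\ldots$ be iid
with $\prob(K_1=k)=a_k/\bar a$, and let $\zeta$ be independent of them with
density $e^{-|x|}/2$. Write $f_i$ for the density of $\zeta+K_1+\cdots+K_i$, and
take
\[
f=g=\sum_{i\ge0}2^{-i-1}f_i .
\]
Every $f_i$ satisfies $f_i(x+v)\le e^{|v|}f_i(x)$, so $f$ does too. Also,
$\mean[f(x-K_1)]=\sum_i2^{-i-1}f_{i+1}(x)\le2f(x)$. With $x=y-\theta$, these two
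bounds give
\[
q(y)=\mean[f(x-W)]\le e\sum_ka_kf(x-k)\le2e\bar a\,f(x).
\]
Next choose an integer $M$ with $\sum_{|k|\ge M}a_k\le1/2$. Then
$\prob(|W|\le M)\ge1/2$ for all $P$, and so $q(y)\ge e^{-M}f(x)/2$.

Lemma~\ref{LEM:ratio} now applies with $\lambda_-=e^{-M}/2$,
$\lambda_+=2e\bar a$ and $\Phi(\lambda)=\lambda_-/(2\lambda)$. The error of the
output has density $f$.
\end{proof}

Taking a recentered median of many runs keeps the error distribution known and
makes it as concentrated as desired.

\begin{example}
If $\theta\in[0,1]$ is approximable, the error can be made exactly normal. Let
$\varphi$ be the $\normaldist(0,\sigma^2)$ density, and put
$\varphi^*(y)=\max_{v\in[0,1]}\varphi(y-v)$. Draw $y$ from the density
proportional to $\varphi^*$, and accept with probability
$\varphi(y-\theta)/(2\varphi^*(y))$. For fixed $y$ this is a Lipschitz function
of $\theta$ with values in $[\gamma,1/2]$ for a known $\gamma>0$, so
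Lemma~\ref{LEM:coin} provides the coin. The first accepted $y$ has the
$\normaldist(\theta,\sigma^2)$ distribution.
\end{example}

\begin{example}\label{EX:relvar}
Let $\cP$ consist of the distributions on $(0,\infty)$ with mean $\mu$ and
variance at most $c^2\mu^2$, for a known $c>0$. This class is basic in
approximate counting~\cite{jvv,relvar}, and $\theta=\ln\mu$ is approximable by
Chebyshev's inequality. Even so, no estimator has a known error distribution.

To see this, run any estimator on the point mass at 1. For some $n$ and $k$, the
event $\{T\le n,\ k\le\hat\theta<k+1\}$ has probability $c_0>0$. Let
$\alpha=c^2/(1+c^2)$. For each integer $i\ge1$, put mass $\alpha$ at 1 and mass
$1-\alpha$ at the point that makes $\ln\mu=i$. This distribution is in $\cP$, and
its first $n$ draws all equal 1 with probability $\alpha^n$. So the error lies in
$[k-i,k-i+1)$ with probability at least $c_0\alpha^n$, for every $i$. The error
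is not summable.

If positive upper and lower bounds on $\mu$ are given, then $\theta$ is bounded
and the obstruction disappears.
\end{example}

\subsection{Upper bound on the running time}

With moment bounds on the pilot, a sample average can replace \gpas{} in line 3.
The cost of the coin then does not depend on the proposal.

\begin{proof}[Proof of Theorem~\ref{THM:upper}]
After dividing $\theta$ by $\sigma$, assume that $\sigma=1$. Write $N=N_P$ and
$m=\nu+1$, and let $f=g$ be the density of $\tdist_\nu$. The function
$\sqrt{1+x^2/\nu}$ is 1-Lipschitz and at least 1. Hence
\begin{equation}\label{EQN:student}
f(x+v)\le(1+|v|)^mf(x)\qquad\text{for all }x,v,
\end{equation}
and $\ln f$ is $m$-Lipschitz.

\emph{Higher moments.} Following~\cite{jvv}, let $Z_\epsilon$ be the median of
$2k-1$ runs of $\mathcal{A}_\epsilon$, where $k=\lceil4m\rceil+1$. For
$|Z_\epsilon-\theta|$ to exceed $v\epsilon$, at least $k$ runs must be that far
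off. This has probability at most $(4/v)^k$. Integrating gives
$\mean|Z_\epsilon-\theta|^{4m}\le(1+4m)(4\epsilon)^{4m}$. Since $4m\ge8$,
\begin{equation}\label{EQN:median}
\|Z_\epsilon-\theta\|_{4m}\le6\epsilon .
\end{equation}

\emph{The proposal.} Take $Z=Z_{1/(12m)}$ as the pilot, so that $W=Z-\theta$ has
$\|W\|_{4m}\le1/(2m)$. Fix $y$, and put $S=f(y-Z)/f(y-\theta)$ and
$\lambda=\lambda(y)=\mean[S]$. By~\eqref{EQN:student}, $S$ lies between
$(1+|W|)^{-m}$ and $(1+|W|)^m$. Minkowski's and Jensen's inequalities give
\[
\lambda\le\|S\|_4\le(1+1/(2m))^m\le2,\qquad
\lambda\ge(1+\mean|W|)^{-m}\ge1/2 .
\]
Use $\Phi(\lambda)=1/(4\lambda)$ and $\gamma=1/8$. Each round then succeeds with
probability $1/4$, and the error of the output has density $f$.

\emph{The coin.} Set $\epsilon_j=h_j/(12m)$ and $n_j=\lceil(24/h_j)^2\rceil$. Let
$\hat q$ be the average of $f(y-Z)$ over $n_j$ runs of the pilot, and let $Z'$ be
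one run of $Z_{\epsilon_j}$. Clip $\hat q/f(y-Z')$ to $[1/2,2]$ to get
$\hat\lambda$, and put $V_j=1/(4\hat\lambda)$.

For the analysis, write $\bar S=\hat q/f(y-\theta)$, which is an average of $n_j$
copies of $S$. Clipping is 1-Lipschitz on the logarithmic scale. So replacing
$Z'$ by $\theta$ changes $\ln\hat\lambda$ by at most $m|Z'-\theta|$, and it turns
$\hat\lambda$ into the clipped value of $\bar S$. Thus
\[
|V_j-\Phi(\lambda)|\le\tfrac12|\ln\hat\lambda-\ln\lambda|
\le\tfrac m2|Z'-\theta|+|\bar S-\lambda| .
\]
Expanding the fourth power gives
$\mean(\bar S-\lambda)^4\le3\,\mean(S-\lambda)^4/n_j^2$, so
$\|\bar S-\lambda\|_3\le6/\sqrt{n_j}$. Together with~\eqref{EQN:median},
\[
\|V_j-\Phi(\lambda)\|_3\le3m\epsilon_j+6/\sqrt{n_j}\le h_j/2,
\]
which is~\eqref{EQN:V}.

\emph{The cost.} The monotonicity assumption gives
$N(1/(12m))\le h_j^2N(\epsilon_j)$, and $n_jh_j^2\le577$. So with $K=578(2k-1)$,
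the expected running time of $V_j$ is at most $KN(\epsilon_j)$. That of the pilot
is at most $KN(\epsilon_0)$.

Fix $\epsilon\le1$ and put $t=N(\epsilon)$. Any running time with mean at most
$KN(\epsilon_j)$ has $\cost_t$ at most $K(\epsilon/\epsilon_j)^2$. For
$\epsilon_j\ge\epsilon$ this follows from monotonicity, and otherwise the bound
exceeds 1. The bound equals $x^24^j$ with $x=\sqrt K\epsilon/\epsilon_0$.

By Lemma~\ref{LEM:coin}, one round has $\cost_t$ at most
$\min(1,x^2)+100x\le101x$. There are four rounds on average, so
Fact~\ref{FCT:wald} gives $\prob(T>t)\le404x$. This proves the theorem with
$C_\nu=404\sqrt K/\epsilon_0$.
\end{proof}

\subsection{Lower bound on the running time}

The lower bound works by turning an exact estimator into an accurate one with a
fixed sample size. Averaging separate runs would waste too many draws. Instead,
the exact estimator is run on every ordering of a single sample, as in a
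$U$-statistic~\cite{hoeffding}.

Let $\psi\in[0,1]$ be the output of an estimator with running time $T$. Given
$n$, put $k=\lfloor n/2\rfloor$ and $\psi'=\psi\,\ind(T\le k)$, which is a
function of $U,X_1,\ldots,X_k$. Averaging over all permutations $\pi$ of
$\{1,\ldots,n\}$, define
\[
\bar\psi=\frac1{n!}\sum_\pi\int_0^1\psi'(v,X_{\pi(1)},\ldots,X_{\pi(k)})\,dv,
\qquad\rho_n=\mean\big[\min\big(1,\sqrt{T/n}\big)\big].
\]

\begin{lemma}\label{LEM:average}
For every $P$ and $n$, $\ \mean\big|\bar\psi-\mean[\psi]\big|\le4\rho_n$.
\end{lemma}

The square root is the same one that appears in the bound of O'Donnell and
Servedio~\cite{odonnell} for decision trees. The last step of the proof is an
elementary case of the inequalities of Burkholder and Gundy~\cite{burkholder}.

\begin{proof}
First, $|\mean[\psi]-\mean[\psi']|\le\prob(T>n/2)\le\sqrt2\rho_n$.

Let $H$ be the sign of $\bar\psi-\mean[\psi']$. This is a symmetric function of
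$X_1,\ldots,X_n$, so $\mean[H\bar\psi]=\mean[H\psi']$. Put
$M_j=\mean[H\mid\cF_j]-\mean[H]$ and $\tau=\min(T,k)$. Then $M_0=0$, and $\psi'$
is $\cF_\tau$-measurable. Therefore
\begin{equation}\label{EQN:dual}
\mean\big|\bar\psi-\mean[\psi']\big|=\operatorname{Cov}(H,\psi')
=\mean[M_\tau(\psi'-1/2)]\le\mean|M_\tau|/2 .
\end{equation}

Symmetry keeps the steps of the martingale $M$ small, whatever has been seen so
far. Fix $j\le k$ and condition on $\cF_{j-1}$. For $i=j,\ldots,n$, let
\[
\Delta_i=\mean[H\mid\cF_{j-1},X_i]-\mean[H\mid\cF_{j-1}] .
\]
Conditionally, these variables are independent and centered. By symmetry they
have a common variance $v$, and each has covariance $v$ with $H$. Applying the
Cauchy--Schwarz inequality to $H$ and $\sum_i\Delta_i$ gives
$(n-j+1)v\le\sqrt{(n-j+1)v}$. Since $\Delta_j=M_j-M_{j-1}$, this shows that
\[
\mean[(M_j-M_{j-1})^2\mid\cF_{j-1}]\le1/(n-j+1)\le2/n .
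\]

Now write
\[
M_\tau=\sum_{i\ge0}\big(M_{\min(\tau,2^{i+1}-1)}-M_{\min(\tau,2^i-1)}\big).
\]
The $i$th term is zero unless $\tau\ge2^i$, and this event belongs to
$\cF_{2^i-1}$. Given $\cF_{2^i-1}$, the term has second moment at most
$2^i\cdot2/n$. Hence
\[
\mean|M_\tau|\le\sqrt{2/n}\sum_{i\ge0}2^{i/2}\prob(\tau\ge2^i)
\le\sqrt2(2+\sqrt2)\,\mean\big[\sqrt{\tau/n}\big]\le(2+2\sqrt2)\rho_n .
\]
With~\eqref{EQN:dual} and the first line of the proof, the total is at most
$(1+2\sqrt2)\rho_n\le4\rho_n$.
\end{proof}

A monotone function is differentiable almost everywhere. So for every $F$ there
are $u\in(0,1)$, $L\in(0,\infty)$ and $0<\eta_0<\min(u,1-u)$ with
\begin{equation}\label{EQN:quantile}
|Q(u\pm\eta)-Q(u)|\le L\eta\qquad\text{for }0<\eta\le\eta_0 .
\end{equation}
For $\sigma\tdist_\nu$ with $\nu\ge1$, the values $u=1/2$, $\eta_0=1/4$ and
$L=4\sigma$ work, because $Q$ is convex on $[1/2,1)$ and $Q(3/4)\le\sigma$. The
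next lemma does not require $\theta$ to be bounded.

\begin{lemma}\label{LEM:converse}
Suppose $\hat\theta$ has known error distribution $F$ and running time $T$. For
every $n$ there is an estimator $\tilde\theta_n$ that uses $n$ draws and
satisfies
\[
\prob(|\tilde\theta_n-\theta|>L\eta)\le8\rho_n/\eta
\qquad\text{for all }P\in\cP\text{ and }0<\eta\le\eta_0 .
\]
\end{lemma}

\begin{proof}
For real $z$, let $\bar\psi_z$ be the average formed from
$\psi_z=\ind(\hat\theta\le z)$. As a function of $z$ it is nondecreasing and
right continuous, with limit 0 at $-\infty$. Set
\[
\tilde\theta_n=\inf\{z:\bar\psi_z\ge u\}-Q(u),
\]
or $\tilde\theta_n=0$ if the set is empty.

Fix $P$ and put $z_\pm=\theta+Q(u\pm\eta)$. The variable
$\ind(\hat\theta\le z_+)$ has mean at least $u+\eta$, while
$\ind(\hat\theta<z_-)$ has mean at most $u-\eta$. By Lemma~\ref{LEM:average} and
Markov's inequality, both of their averages are at distance less than $\eta$
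from their means, except with probability $8\rho_n/\eta$.

In that case $\bar\psi_{z_+}\ge u$, and $\bar\psi_z<u$ for all $z<z_-$. So the
infimum lies in $[z_-,z_+]$, and~\eqref{EQN:quantile} gives
$|\tilde\theta_n-\theta|\le L\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{THM:minimax}]
(a) For $\epsilon\le\sigma$, define $t\ge1$ by $2Br(t)=\epsilon$. Some estimator
with at most $\lceil t\rceil\le2t$ draws has mean absolute error at most
$\epsilon$. Put $N(\epsilon)=2t$. Then $\epsilon^2N(\epsilon)=8B^2tr(t)^2$ is
nondecreasing in $t$, and so nonincreasing in $\epsilon$. For all large $t$,
Theorem~\ref{THM:upper} gives
\[
\prob(T>2t)\le2C_\nu Br(t)/\sigma\le4C_\nu Br(2t)/\sigma .
\]

(b) Let $\rho_n^*=\sup_P\rho_n$. Take the median of three runs of
$\tilde\theta_n$ and clip it to $[0,1]$. The error is at most 1, and for
$\eta\le\eta_0$ it exceeds $L\eta$ with probability at most
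$3(8\rho_n^*/\eta)^2\le(14\rho_n^*/\eta)^2$. Integrating this tail gives
\begin{equation}\label{EQN:risk}
R_{3n}\le28L\rho_n^*+(14\rho_n^*/\eta_0)^2 .
\end{equation}

Assume $\kappa<\infty$ and let $\kappa'>\kappa$. There is a $t_0\ge1$ such that
$\prob(T>t)\le\kappa'r(t)$ for all $t\ge t_0$ and all $P$. Also,
$r(nv^2)\le v^{-2b}r(n)$ when $v\le1$ and $nv^2\ge1$. Therefore
\[
\rho_n=\int_0^1\prob(T>nv^2)\,dv\le\sqrt{t_0/n}+\frac{\kappa'r(n)}{1-2b} .
\]
The first term is $o(r(n))$, since $r(n)\ge n^{-b}$. Substitute
into~\eqref{EQN:risk}. The risk $R_n$ is nonincreasing and
$r(\lfloor n/3\rfloor)\le2r(n)$ for large $n$, so
\[
\limsup_{n\to\infty}R_n/r(n)\le56L\kappa'/(1-2b).
\]
Letting $\kappa'$ decrease to $\kappa$ finishes the proof.
\end{proof}

Inequality~\eqref{EQN:risk} has a further consequence. Unless
$R_n=O(n^{-1/2})$, every estimator of a bounded parameter with a known error
distribution has $\sup_P\mean[\sqrt T]=\infty$. So a bounded expected running
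time is possible only for problems that can be solved at the parametric rate.

\section{Applications}\label{SEC:applications}

The application in~\cite{gpas} was to normalizing constants. There, exact samples
from the model were used to produce Poisson variables. Theorem~\ref{THM:upper}
needs neither ingredient. Its proof only makes independent runs of the
$\mathcal{A}_\epsilon$ and adds up their costs, so it applies to any randomized
algorithm, with cost measured as the time spent in calls to that algorithm.

\begin{example}\label{EX:fpras}
Let $\mu$ be a count or partition function with $0\le\ln\mu\le s$ for a known
$s\ge1$. Suppose that a randomized approximation scheme estimates $\ln\mu$ to
within $\epsilon\le1$, with probability at least $3/4$, in expected time
$c\,\epsilon^{-d}$, where $d\ge2$. For a fully polynomial scheme, $c$ and $s$ are
polynomial in the size of the input.

Take the median of $O(\ln(2s/\epsilon))$ runs at accuracy $\epsilon/2$ and clip
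it to $[0,s]$. This has mean absolute error at most $\epsilon$, so
Theorem~\ref{THM:upper} applies with
$N(\epsilon)=Cc\,(2/\epsilon)^d\ln(2s/\epsilon)$ for an absolute constant $C$.
For any $\sigma\le1$, the result is an estimate with
\[
\ln(\hat\mu/\mu)\sim\sigma\tdist_\nu
\]
exactly. For each $\eta\le1$, its time exceeds $N(\eta\sigma)$ with probability
at most $C_\nu\eta$. If $z$ is the $1-\delta/2$ quantile of $\tdist_\nu$, then
$[\hat\mu e^{-\sigma z},\hat\mu e^{\sigma z}]$ covers $\mu$ with probability
exactly $1-\delta$.

This includes the ferromagnetic Ising model on every graph and at every
temperature~\cite{js}, and the permanent of a 0--1 matrix when it is
nonzero~\cite{jsv}. The distribution of the output depends on the input only
through $\mu$. That is a perfect form of the functional privacy of Feigenbaum et
al.~\cite{feigenbaum}, although here the running time is neither hidden nor
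bounded.
\end{example}

\begin{example}\label{EX:moment}
Fix $p\in(1,2]$ and put $a=1-1/p$. Let $\theta$ be the mean of a real
distribution with $\mean|X_1-\theta|^p\le1$. The inequality of von Bahr and
Esseen~\cite{vonbahr} bounds the $p$th absolute moment of a sum of $n$ centered
draws by $2n$. So the sample average has mean absolute error at most $2n^{-a}$.
Theorem~\ref{THM:upper} then gives Student errors with $\prob(T>t)=O(t^{-a})$.

This is sharp, even in the boundary case $p=2$. Compare the point mass at 0 with
the distribution that moves mass $\alpha$ to $\alpha^{-1/p}/2$. The latter is in
the class and has mean $\alpha^a/2$. Let $T$ be the running time under the point
mass. The two runs can be coupled so that they differ with probability at most
$\mean[\min(1,\alpha T)]$. If $\chi$ is the characteristic function of a known
error distribution, then for all real $v$,
\[
|\chi(v)|\,\big|e^{iv\alpha^a/2}-1\big|\le2\,\mean[\min(1,\alpha T)]
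=2\alpha\int_0^{1/\alpha}\prob(T>t)\,dt .
\]
Fix $v\ne0$ with $\chi(v)\ne0$ and let $\alpha\to0$. The left side has order
$\alpha^a$, so $\prob(T>t)$ cannot be $o(t^{-a})$.

Only means in $[0,1]$ were used, and $d=1/a$ ranges over $[2,\infty)$. So no
conversion that treats the scheme of Example~\ref{EX:fpras} as a black box can
improve the tail exponent $1/d$.
\end{example}

Theorem~\ref{THM:minimax} also reaches problems whose lower bounds require more
than a comparison of two distributions, such as quadratic functionals.
Table~\ref{TBL:tails} lists some results.

\begin{table}[ht]
\begin{center}
\begin{tabular}{lll}
Parameter & Order of $R_n$ & Optimal tail of $T$\\
\midrule
$f(1/2)$~\cite{stone} & $n^{-\beta/(2\beta+1)}$ & $t^{-\beta/(2\beta+1)}$\\
$\int f^2$, for $\beta<1/4$~\cite{bickel,birge} & $n^{-4\beta/(4\beta+1)}$ &
 $t^{-4\beta/(4\beta+1)}$\\
\end{tabular}
\end{center}
\caption{Draws come from a density $f$ on $[0,1]$ in a H\"older ball of
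smoothness $\beta$. The cited minimax rates give the last column. Each tail is
attained with Student errors, and no known error distribution allows a tail of
smaller order.}
\label{TBL:tails}
\end{table}

Finally, many estimates have an error distribution that is known in the limit.
When the limit is uniform over $\cP$, a slight smoothing of it can be attained
exactly, and with high probability no extra draws are used.

\begin{theorem}\label{THM:limit}
Let $Z_k$ be estimators, let $\sigma_k>0$ tend to 0, and put
$W_k=(Z_k-\theta)/\sigma_k$. Suppose that $\sup_{k,P}\mean|W_k|^3<\infty$, and
that $W_k$ converges in distribution to a fixed variable $W$ along every sequence
$P_k\in\cP$. Fix $s>0$ and $\eta\in(0,1)$, and let $\xi\sim s\tdist_1$ be
independent of $W$. Then for all large $k$ there is an estimator whose error has
exactly the distribution of $\sigma_k(W+\xi)$. With probability $1-\eta$ it only
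runs $Z_k$ once and adds $\sigma_k\xi$.
\end{theorem}

\begin{proof}
The hypotheses make $\theta$ approximable. Work in units of $\sigma_k$, with
pilot $Z_k$. Let $g$ be the density of $\xi$ and $f$ the density of $W+\xi$. Both
have Lipschitz logarithms. With $\phi_x(w)=g(x-w)/g(x)$ and $x=y-\theta$,
\[
\lambda(y)=\mean[\phi_x(W_k)]/\mean[\phi_x(W)] .
\]

By~\eqref{EQN:student} with $\nu=1$, $\phi_x(w)$ lies between $(1+|w|/s)^{-2}$
and $(1+|w|/s)^2$, and the functions $\phi_x$ are equicontinuous on bounded sets.
Given a sequence $P_k$, realize $W_k\to W$ almost surely. Then
$\sup_x|\phi_x(W_k)-\phi_x(W)|\to0$ almost surely, and the third moment bound
makes this sequence uniformly integrable. The denominator $\mean[\phi_x(W)]$ is
bounded away from 0 uniformly in $x$. So $\lambda(y)\to1$ uniformly in $y$ and
$P$.

Take $k$ large enough that $|1/\lambda(y)-1|\le\eta/2$ for all $y$ and $P$. On
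this range,
\[
\Phi(\lambda)=\frac12+\frac{1/\lambda-1}{2\eta}
\]
is Lipschitz with values in $[1/4,3/4]$, so Lemma~\ref{LEM:ratio} applies. With
this $\Phi$, the output of \textsc{Known\_Error\_Scheme} has density
$[f(y-\theta)-(1-\eta)q(y)]/\eta$. Run that scheme with probability $\eta$, and
otherwise return a single proposal. The mixture has density $f(y-\theta)$.
\end{proof}

\end{document}
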